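# Unambiguous Regular Trace Languages on Six Tapes Are Hard to Identify by Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider trace languages generated by an $n$-state DFA that accepts at most one string of each trace. We prove two lower bounds for identifying them by membership and equivalence queries, over a fixed alphabet of twelve letters whose trace monoid is the product of six free monoids. If hypotheses are unambiguous automata, or multiplicity automata over any field, a deterministic learner needs $n^{\Omega((\log n)^{1/3})}$ queries or hypotheses of that size. This bound is unconditional. If pseudorandom functions computable by polynomial-size branching programs exist, no polynomial-time learner exists, whatever efficiently evaluable hypotheses it uses.

## 1 Introduction

Angluin [An87] showed that DFA's can be identified in polynomial time by membership and equivalence queries. Bergadano and Varricchio [BV96] did the same for multiplicity automata, and hence for the languages of unambiguous automata. General nondeterministic automata are hard to learn under cryptographic assumptions [AK95]. On strings, then, unambiguity is enough to keep learning tractable.

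Ferretti and Mauri [FM94] raised the problem for regular trace languages, which in general have no recognizing automaton. For a subclass with transitive concurrence relation, they proposed to choose one string from each trace and to run Angluin's algorithm on the chosen strings. The natural range of this idea is the class of *unambiguous* regular trace languages, those generated by a regular set with at most one string in each trace. When the relation is transitive, every regular trace language is of this kind [Sa87].

Several results suggest that this class might be learnable over every fixed alphabet. Yokomori [Yo93] gave a polynomial-time learner for deterministic two-tape automata. Melideo and Varricchio [MV98] gave a learner for two-tape multiplicity automata with one unary tape. Equivalence of unambiguous multitape automata is decidable [HK91], in randomized polynomial time when the number of tapes is fixed [Wo13].

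We show that the class is nevertheless hard to learn with six tapes. The lower bound is unconditional for multiplicity hypotheses (Theorem 8), and it holds for arbitrary hypotheses under a standard cryptographic assumption (Theorem 9). Our targets are finite, and their chosen strings are accepted by a small DFA, which Angluin's algorithm would learn from queries on strings. The hardness comes entirely from asking the queries on traces.

Some ingredients are borrowed. Repeating an input so that an automaton can read it many times is a device of Pitt and Warmuth [PW90]. The plan of making membership queries useless is from [AK95], where it is carried out with signatures. The adversary of Theorem 8 is the one used for certificates in [HPRW96]. The new ingredient is a pair of small unambiguous languages which differ on exact repetitions and agree on all slightly damaged ones. We obtain it from a parity-reversing pairing, in the spirit of the involution arguments of [GM81].

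## 2 Definitions and Notations

Let $\theta$ be a symmetric irreflexive *concurrence relation* on a finite alphabet $\Sigma$. A *trace* is a class of strings under exchanges of adjacent letters related by $\theta$. For $L\subseteq\Sigma^\star$, $[L]_\theta$ is the set of traces meeting $L$. We write $\mathcal U_n$ for the class of languages $[L]_\theta$ such that $L$ is accepted by a DFA with at most $n$ states and contains at most one string of each trace.

From now on $\Sigma$ consists of the letters $0_t,1_t$ for $t\in\{0,1,2,0',1',2'\}$, and two letters commute exactly when their subscripts differ. A trace is then a tuple of six binary strings, its *tapes*. Its *format* is the tuple of their lengths. Tapes $0,1,2$ are the *main* tapes, and tape $t'$ is the *partner* of tape $t$.

A *multiplicity automaton* over a field $K$ is an automaton on $\Sigma$, without empty moves, with initial, transition and final weights in $K$. Its value on a trace is the total weight of the paths labelled by strings of that trace. An automaton with at most one accepting path for each trace is a special case.

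A *membership query* asks whether a trace is in the target. An *equivalence query* proposes a hypothesis. The answer is either "yes", which completes the identification, or a trace on which the hypothesis differs from the characteristic function of the target. The learner may know $n$. It runs in *polynomial time* if, at every moment, the time spent is polynomial in $n$ and in the length of the longest counterexample received.

We need a multitape form of the classical Hankel rank bound [Fl74].

**Theorem 1.** *Fix a format with all lengths at most $m$. Suppose that a multiplicity automaton with $S$ states is nonzero on exactly $J$ traces of this format. Suppose also that their tapes $0$ can be cut at a common position as $u_iv_i$, with the $u_i$ nonempty and pairwise distinct and the $v_i$ pairwise distinct. Then $S\ge J/(m+1)^5$.*

*Proof.* Take a commuting indeterminate for each choice of a tape other than $0$, a position on it, and a bit. Each content of these five tapes defines a monomial. Let $C_{ij}$ be the sum of these monomials, each multiplied by the value of the automaton when tape $0$ holds $u_iv_j$. The matrix $C$ is diagonal with nonzero diagonal, so it has rank $J$.

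Cut every path just after it reads the last letter of $u_i$. Group the paths by the state at the cut and by the numbers of letters read from the other five tapes. Each group contributes a matrix of rank at most one, and there are at most $S(m+1)^5$ groups. □

## 3 Main Results

Call a trace *constant* if it repeats one word $r$ along all the tapes; the exact definition follows. On such a trace a DFA can evaluate a branching program on $r$, but it is too small to check that the copies agree. Queries with unequal copies could therefore expose the program.

We construct unambiguous languages $P$ and $Q$ such that constant traces lie in $P\setminus Q$, while $P$ and $Q$ agree on every other trace in which the copies change only a few times. The target follows $P$ or $Q$ according to the output of the program, so these other traces reveal nothing. Traces with many changes are caught by a secret checksum.

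### 3.1 Admissible Traces

Fix integers $k\ge 2$ and $\ell\ge k^2$, and put

$$d=k^2,\quad \Lambda=5^d,\quad \Pi=(d+10)\Lambda,\quad E=(4k+3)\Pi,\quad D=120k^3E,\quad N=2(d+1)D+2^\ell .$$

All these numbers are $2^{O(\ell)}$. Put also $e=\lceil k\log_2(3dN+d+1)\rceil=O(k\ell)$.

For each *level* $x\in\{1,\dots,d\}$ let $R_x=\{p\in\mathbb Z: xD\le p<N-xD\}$. Each tape $t$ holds an $\ell$-bit *cell* $z_t(p,x)$ for every level $x$ and every *position* $p\in R_x$. Cells are listed by increasing $p$, and for equal $p$ by increasing $x$. Tapes $0$ and $1$ begin with an additional header $0^e$.

A trace $z$ of this shape is *admissible* if, for every $x$:

- the cells of level $x$ in the first $D$ positions of $R_x$, on all six tapes, have one common value $r_x$;
- those in the last $D$ positions of $R_x$ also have one common value.

We call these $2d$ disjoint intervals of positions the *zones*. We extend an admissible trace to all $p\in\mathbb Z$ by *unwritten* cells, which repeat the first common value to the left of $R_x$ and the second to the right. Thus:

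$(\ast)$ Two cells of the same level, at positions less than $D$ apart, are equal if one of them is unwritten.

The *block* $(t,p)$ is the tuple of the $d$ cells $z_t(p,x)$. We write $U(p)$ for the triple of main blocks at position $p$, and $W(p)$ for the triple of partner blocks. A cell of level $x$ is *correct* if it equals $r_x$, and a tuple is correct if all its cells are. Otherwise it is *wrong*.

An admissible trace is *constant* if all its cells are correct. There is one constant trace $z[r]$ for each $r=(r_1,\dots,r_d)\in\{0,1\}^{d\ell}$. A *wall* is a pair $(t,p)$, with $t$ a main tape, such that the blocks $(t,p-1)$ and $(t,p)$ differ. The number of walls is $w(z)$.

### 3.2 Comparing Blocks

A *list* is a sequence $\pi=(p_1,\dots,p_j)$ in $\{1,\dots,N\}$, with $0\le j\le k$ and $p_{i+1}\le p_i-2$. By convention $p_0=+\infty$ and $p_{j+1}=-\infty$. The *parent* $\pi^-$ of a nonempty list omits its last entry. Put $V(\pi)=\{p_i-1,p_i:1\le i\le j\}$.

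Each list will describe a way of comparing the main tapes with their partners. The main blocks at positions in $V(\pi)$ will also be compared, cell by cell, with widely spaced cells of another main tape. We first define a clock that makes room for this.

Define the *base* $b(\pi)$ by induction. The empty list has base $0$. Otherwise $b(\pi)$ is the least multiple of $4E$ exceeding $b(\pi^-)$ such that

$$b(\pi),\quad 2b(\pi),\quad b(\pi)+b(\pi^-)\quad\text{each differ by more than $E$ from every } v-v'\ \ (v,v'\in V(\pi)). \tag{1}$$

There are at most $4k^2$ differences, and each excludes at most three multiples. Hence $b(\pi)\le 52k^3E$.

A *shift* for $\pi$ is an integer $s$ with $0\le s-b(\pi)<2.5\Lambda$. Under $(\pi,s)$, the main block $(t,p)$ and its cells have *time*

$$\tau(t,p)=\varphi(p)-ts,\qquad\text{where}\quad \varphi(p)=p+\Pi\cdot|\{v\in V(\pi):v<p\}| .$$

For $v\in V(\pi)$, tape $t$ *pauses* at the times in $(\tau(t,v),\tau(t,v)+\Pi]$. At every other integer time it has exactly one block. For distinct main tapes $t,u$ and $v,v'\in V(\pi)$, (1) gives

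$$|\tau(t,v)-\tau(u,v')|>E-2k\Pi-5\Lambda>\Pi. \tag{2}$$

In particular, two tapes never pause together.

A *track cell* is a cell $z_t(p,x)$ of a main tape with $p\equiv 5^{x-1}\pmod{5^x}$. A block contains at most one track cell.

For $v\in V(\pi)$ and a main tape $t$, the *reference* of $z_t(v,x)$ is defined using the shift $b(\pi)$. It is the first track cell of level $x$ on tape $t+1\bmod 3$ whose time exceeds $\tau(t,v)+(x+4)\Lambda$. By (2), its time is at most $\tau(t,v)+(x+5)\Lambda$. References depend on $\pi$ only. Passing to another shift changes the time differences between two tapes by a common amount of absolute value less than $5\Lambda$. Therefore:

$(\ast\ast)$ Under every shift, the references of block $(t,v)$ occur during the pause following that block, in increasing order of level.

Let $F_\pi$ be the set of admissible traces satisfying the following two conditions.

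**(F1)** $U(p)=W(p+i)$ whenever $0\le i\le j$ and $p_{i+1}\le p\le p_i-2$.

**(F2)** For $1\le i\le j$, every cell of $U(p_i-1)$ equals its reference, and some cell $z_t(p_i,x)$ of $U(p_i)$ does not. For the lexicographically first such $(t,x)$, called the *witness* of $p_i$, we have $z_t(p_i-1,x)=r_x\ne z_t(p_i,x)$.

Let $z\in F_\pi$ be nonconstant, and let $a$ and $a'$ be the first positions at which $U$ and $W$, respectively, are wrong. Then

$$\text{either}\quad a<p_j\ \text{ and }\ a'=a+j,\qquad\text{or}\quad j\ge1,\ \ a=p_j\ \text{ and }\ a'=a+j-1. \tag{3}$$

Indeed, if $a\le p_j-2$ this follows from (F1). Otherwise $j\ge1$ and $W$ is correct up to position $p_j+j-2$, while $W(p_j+j-1)=U(p_j)$ is wrong by (F2). So $a'=p_j+j-1$ and $a\in\{p_j-1,p_j\}$.

The next lemma does not assume that the references are correct.

**Lemma 2.** *If $\pi\ne\pi'$ and $F_\pi\cap F_{\pi'}\neq\emptyset$, then one list is the parent of the other.*

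*Proof.* Let $z$ lie in both sets. It is nonconstant by (F2). For $1\le i\le j$ we have $U(p_i-1)\ne U(p_i)=W(p_i-1+i)$. Hence

$$p_i-1\text{ is the least }p\ge p_{i+1}\text{ with }U(p)\ne W(p+i). \tag{4}$$

So $z$ and $j$ determine $p_j,\dots,p_1$ in turn, and the two lists have different lengths. By (3) we may assume that $|\pi|=j=a'-a$, that $|\pi'|=j+1$, and that the last entry of $\pi'$ is $a$. For $p<a$, both $U(p)$ and $W(p+j)$ are correct, and so equal. Applying (4) to both lists now gives $p'_i=p_i$ for $i=j,\dots,1$. □

### 3.3 Checking the References

A level $x$ is *spoilt* if one of its track cells is wrong. Let $s$ be a shift for $\pi$ that is divisible by $5^x$. Level $x$ *matches* under $(\pi,s)$ if any two of its track cells having the same time are equal. An unspoilt level always matches.

Suppose that $x$ is spoilt and matches. Let $a_t$ be the first position of a wrong track cell of level $x$ on tape $t$, or $\infty$ if there is none. The *leaders* are the main tapes minimizing $\tau(t,a_t)$. Since $5^x$ divides $s$ and $\Pi$, every tape that does not pause at the minimal time has a track cell of level $x$ at that time. This cell is wrong, because $x$ matches. So the leaders are exactly the tapes that do not pause at that time, and there are at least two of them.

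**Lemma 3.** *Let $z\in F_\pi\cap F_{\pi'}$. If a spoilt level of $z$ matches under both $(\pi,s)$ and $(\pi',s')$, then $\pi=\pi'$ and $s=s'$.*

*Proof.* Suppose not. If $\pi\ne\pi'$, Lemma 2 shows that their bases differ by at least $4E$, so $|s-s'|>2\Pi$. In either case we may assume $s<s'$.

Let $t$ be a leader under $(\pi,s)$ and $u$ a leader under $(\pi',s')$. Then

$$\varphi(a_t)-ts\le\varphi(a_u)-us,\qquad \varphi'(a_u)-us'\le\varphi'(a_t)-ts',$$

and therefore

$$(t-u)(s'-s)\le(\varphi'-\varphi)(a_t)-(\varphi'-\varphi)(a_u).$$

The right side is $0$ if $\pi=\pi'$, and at most $2\Pi$ otherwise. Thus $t\le u$. Both sets of leaders have at least two elements, so they are $\{0,1\}$ and $\{1,2\}$ respectively.

It follows that tape $2$ pauses at time $\varphi(a_1)-s$ under $(\pi,s)$, and that tape $0$ pauses at time $\varphi'(a_1)-s'$ under $(\pi',s')$. So there are $v\in V(\pi)$ and $v'\in V(\pi')$ with

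$$|a_1+s-v|\le(2k+1)\Pi,\qquad |a_1-s'-v'|\le(2k+1)\Pi .$$

Hence $|v-v'-b(\pi)-b(\pi')|\le(4k+2)\Pi+5\Lambda\le E$. This contradicts (1) for the longer list, or for the common list if $\pi=\pi'$. □

A *term* is a pair $(\pi,X)$, where $\pi$ is a list, $X$ is a set of levels, and $|\pi|+|X|\le k$. It is *even* or *odd* according to the parity of $|\pi|+|X|$. Define

$$s_x=b(\pi)+\sum_{y\in X,\ y>x}2\cdot5^y\qquad(0\le x\le d).$$

Each $s_x$ is a shift for $\pi$ divisible by $5^x$. A trace *belongs* to the term if it lies in $F_\pi$, every level $x$ matches under $(\pi,s_x)$, and every level in $X$ is spoilt.

**Lemma 4.** *If $z$ belongs to $(\pi,X)$, then $|\pi|+|X|\le4w(z)$.*

*Proof.* The witnesses give walls at the distinct positions $p_i$, so $|\pi|\le w(z)$.

For each $x\in X$ choose two leaders under $(\pi,s_x)$. One pair $t<u$ is chosen for all $x$ in a set $X'$ with $|X'|\ge|X|/3$. Put $\gamma=u-t\in\{1,2\}$.

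Fix $x\in X'$, and let $a_t,a_u$ be its first wrong track positions on these tapes. Their times agree, so $a_u-a_t\equiv\gamma s_x\pmod\Pi$. The preceding track cells of level $x$ are correct. So there are walls $(t,\alpha_x)$ and $(u,\beta_x)$ with $0\le a_t-\alpha_x<5^x$ and $0\le a_u-\beta_x<5^x$. Put

$$\lambda_x=\gamma(s_0-s_x)+(a_u-\beta_x)-(a_t-\alpha_x).$$

Since $2\cdot5^x\le s_0-s_x<2.5\cdot5^x$, we have

$$\lambda_x\equiv\gamma s_0+\alpha_x-\beta_x\pmod\Pi,\qquad (2\gamma-1)5^x<\lambda_x<(2.5\gamma+1)5^x .$$

As $(2.5\gamma+1)/4<2\gamma-1$, each $\lambda_x$ exceeds the sum of those with smaller index. Their total is less than $7.5\Lambda<\Pi$. So no nonempty sum $\sum\pm\lambda_x$ over distinct indices vanishes modulo $\Pi$.

Form a bipartite multigraph on the walls, joining $(t,\alpha_x)$ to $(u,\beta_x)$ for each $x\in X'$. Along a cycle, the alternating sum of the $\lambda_x$ would vanish modulo $\Pi$. The graph is therefore a forest, and $|X'|\le w(z)$. □

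Let $P$ be the set of traces belonging to an even term, and $Q$ the set of those belonging to an odd term.

**Lemma 5.**

1. *Every trace belongs to at most one even term and at most one odd term.*
2. *Every constant trace lies in $P\setminus Q$.*
3. *A nonconstant admissible trace with $4w(z)<k$ lies in $P$ if and only if it lies in $Q$.*

*Proof.* We need only consider admissible traces $z$. Under the hypothesis of (3.), Lemma 4 shows that any term containing $z$ has $|\pi|+|X|<k$, so it can be extended by one element.

*Suppose that some level is spoilt*, and let $x$ be the least one. If $z$ belongs to $(\pi,X)$, then $X$ contains no level below $x$. By Lemma 3, $z$ determines $\pi$ and $s_x$, and $s_x-b(\pi)$ determines the elements of $X$ above $x$. So the only candidates are $(\pi,X\setminus\{x\})$ and $(\pi,X\cup\{x\})$, which have opposite parities. They prescribe the same shifts to all levels $y\ge x$, and the lower levels are unspoilt. Hence, when both are terms, $z$ belongs to both or to neither. This proves the first and third claims in this case.

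*Suppose that no level is spoilt.* Then $X$ must be empty, and $z$ belongs to $(\pi,\emptyset)$ exactly when $z\in F_\pi$. Lemma 2 gives the first claim. All references are correct, so (F2) just says that $U(p_i-1)$ is correct and $U(p_i)$ is wrong. A constant trace therefore belongs to $(\emptyset,\emptyset)$ only, which is the second claim.

Finally let $z\in F_\pi$ be nonconstant, with $a,a'$ as in formula (3).

- If $a=p_j$, then $U(p)$ and $W(p+j-1)$ are correct for all $p<a$. So $z\in F_{\pi^-}$.
- Otherwise $a\le p_j-2$ and $a'=a+j$. Then $U(p)$ and $W(p+j+1)$ are correct for all $p\le a-2$. So $z\in F_{(p_1,\dots,p_j,a)}$.

In both cases $z$ belongs to a term of the other parity. □

### 3.4 Choosing One String from Each Trace

**Lemma 6.** *Fix a term and a proposed witness for each entry of its list. There is a fixed interleaving of the six tapes, after their headers, along which $O(k\ell)$ bits of memory suffice to decide whether a trace of the shape in Section 3.1 belongs to the term with these witnesses. The memory update may depend on the number of bits read.*

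*Proof.* Go through the times under $(\pi,s_0)$ in increasing order. At each time, read the main blocks having that time, except for blocks $(t,v)$ with $v\in V(\pi)$. Each cell of such a block is read when its reference is reached. By (2) and $(\ast\ast)$, the reference lies in an ordinary block, and every main tape is read from left to right.

Condition (F1) pairs the positions other than the $p_i-1$ with all the partner positions, by an increasing bijection. Read each partner cell together with the main cell to which it is paired. Unwritten cells are skipped.

The positions of any two heads, and those of any two cells to be compared, differ by at most $2s_0+(2k+1)\Pi+k+1<D$. So by $(\ast)$ every comparison with an unwritten cell has a known outcome. A witness involving an unwritten cell is impossible. Since $D\ge\Lambda$, a spoilt level has a wrong track cell that is written.

We count the values that must be stored.

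*Admissibility.* Only $O(1)$ zones are partly read at any moment, and each needs one value.

*Conditions (F1) and (F2).* Cells to be compared are read together, and the required outcomes are fixed by the witnesses. This needs $O(1)$ values.

*Witnesses and spoilt levels.* We keep $r_x$ for the at most $k$ levels concerned, and one bit for each $x\in X$.

*Matching.* Call a *class* the set of track cells of a level $x$ having a given time under $(\pi,s_x)$. We store one value for each partly read class. Group the levels by the value of $s_x$, which gives at most $k+1$ groups.

In the group with $s_x=s_0$, the cells of a class have the same time under $s_0$. In any other group, let $y$ be the largest element of $X$ with $y\le x$. It is the same throughout the group, and $0<s_0-s_x<2.5\cdot5^y$. The classes of the group have distinct times, all multiples of $5^{y-1}$. A cell with time $\tau$ under $s_x$ has time in $(\tau-5^{y+1},\tau]$ under $s_0$. So at most $25$ classes of the group are partly read at once, apart from classes affected by the delayed reading of the blocks $(t,v)$. There are at most $6k$ of those altogether.

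In total we store $O(k)$ values of $\ell$ bits. □

Let $f:\{0,1\}^{d\ell}\to\{0,1\}$ be computed by a branching program with at most $2^\ell$ nodes. For admissible $z$, let $\hat f(z)$ be the output obtained when the bit requested at step $i$ is taken from block $(0,(d+1)D+i-1)$. These blocks are entirely written, and $\hat f(z[r])=f(r)$.

A *checksum* $H$ is a family of $\mathbb F_2$-linear maps $h_{t,p}:\{0,1\}^{d\ell}\to\{0,1\}^{k\ell}$, one for each main tape $t$ and each $1\le p\le N$. A trace *passes* $H$ if every $h_{t,p}$ has the same value on the blocks $(t,p-1)$ and $(t,p)$. Let $B$ be the set of admissible traces that pass $H$ and have $\hat f(z)=1$. Our targets are

$$T(f,H)=(P\cap B)\cup(Q\setminus B).$$

Note that $T(f,H)=Q$ when $f$ is computed by the trivial program with output $0$.

**Theorem 7.** *There is an absolute integer constant $c$ with the following properties.*

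1. *$T(f,H)\in\mathcal U_n$ for $n=2^{ck\ell}$, and admissible traces have length at most $n$.*
2. *$z[r]\in T(f,H)$ if and only if $f(r)=1$.*
3. *For every fixed trace that is not constant, the probability over uniform $H$ that $T(f,H)$ and $Q$ disagree on it is at most $2^{-k^2\ell/4}$.*

*Proof.* There are at most $2^e$ choices of a term with witnesses. Give them distinct $e$-bit codes. The DFA reads the two headers as $e$ pairs of letters, each either $0_00_1$ or $0_10_0$, and interprets these orders as a code. It then accepts only the interleaving of Lemma 6 for that choice, and runs the test of that lemma.

At the same time it decides membership in $B$. This takes two accumulators of $k\ell$ bits for each main tape, and $O(\ell)$ bits for the program. By $(\ast)$, only levels written in both of two consecutive blocks contribute to their difference. The DFA requires $z\in B$ if the term is even and $z\notin B$ if it is odd.

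Traces of our shape have length $2^{O(\ell)}$, so there are $2^{O(k\ell)}$ states. A trace of $T(f,H)$ determines the required parity. It then determines the term by Lemma 5, and the witnesses by (F2). So exactly one of its strings is accepted, and no string of any other trace is. This proves the first claim.

The second claim follows from Lemma 5, since constant traces pass every checksum.

For the third, the two languages agree on inadmissible traces. By Lemma 5 they also agree on nonconstant admissible traces with $4w(z)<k$. On the remaining traces they can disagree only if $z$ passes $H$. The maps are independent, so this has probability $2^{-k\ell w(z)}\le2^{-k^2\ell/4}$. □

The size exponent is linear in $k$, while the error exponent and the length of $r$ are quadratic in $k$. Both lower bounds come from this gap.

### 3.5 Identifying Unambiguous Languages

**Theorem 8.** *There is $\varepsilon>0$ such that the following holds for all large $n$ and every field $K$. Put $q=n^{\varepsilon(\log n)^{1/3}}$. Suppose that a deterministic learner, of unlimited computing power, identifies $\mathcal U_n$ using as hypotheses multiplicity automata over $K$ with at most $q$ states. Then on some target it can be forced to ask more than $q$ queries. The counterexamples given during the first $q$ queries have length at most $n$.*

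*Proof.* Take $\ell=k^2$ and the largest $k$ with $2^{ck^3}\le n$. Then $k^3=\Theta(\log n)$, and we choose $\varepsilon$ so that $q<2^{k^4/4}$. Let $G$ be the set of the $2^{k^4}$ constant traces, and let $g$ be the characteristic function of the disjoint union $Q\cup G$.

Suppose that a hypothesis with $S$ states agrees with $g$ on all traces of the admissible format. Subtracting the DFA for $Q$ gives a multiplicity automaton with at most $S+n$ states which, in this format, is nonzero exactly on $G$. Cut tape $0$ just before position $(d+1)D$. On a constant trace, each of the two parts determines $r$. Theorem 1 gives

$$S+n\ge 2^{k^4}/(n+1)^5,$$

and hence $S>q$ when $n$ is large.

Now answer the first $q$ queries according to $g$. To each equivalence query, return a trace of the admissible format on which the hypothesis differs from $g$. At most $q$ traces occur in these answers. Take $f\equiv1$. By Theorem 7 and a union bound, some $T(f,H)\in\mathcal U_n$ agrees with $g$ on all of them. For this target every answer was legitimate, and none was "yes". □

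For arbitrary hypotheses we use the following assumption.

**(PRF)** There is a keyed family of functions $\{0,1\}^\kappa\to\{0,1\}$, each computed by a branching program of size polynomial in $\kappa$, which no probabilistic polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.

Naor and Reingold [NR04] construct pseudorandom functions in $\mathrm{TC}^0\subseteq\mathrm{NC}^1$ from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers. Functions in $\mathrm{NC}^1$ have polynomial-size branching programs [Ba89]. So either assumption implies (PRF).

**Theorem 9.** *Assume (PRF). Then the classes $\mathcal U_n$ cannot be identified in polynomial time by membership and equivalence queries, using any hypotheses that can be evaluated in polynomial time. With such hypotheses they are not even PAC learnable in polynomial time with membership queries.*

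*Proof.* Replacing equivalence queries by random samples turns a polynomial-time exact learner into a polynomial-time PAC learner with membership queries [An88]. So it suffices to prove the second statement.

Suppose that a learner achieves error at most $1/8$ with probability at least $7/8$. On targets in $\mathcal U_n$ and examples of length at most $n$, let its running time, including one evaluation of its hypothesis, be at most $n^C$ for an integer $C\ge1$.

Fix $k=8cC$. Let the branching programs in (PRF) have at most $\kappa^a$ nodes, with $a\ge1$, and put $\ell=\lceil a\log_2\kappa\rceil$. For large $\kappa$ we have $\ell\ge k^2$ and $d\ell\le\kappa$. Moreover $n=2^{ck\ell}$ is polynomial in $\kappa$, and $n^C=2^{k^2\ell/8}$.

Given an oracle, let $f(r)$ be its value on $r$ padded with zeros. A distinguisher runs the learner as follows.

- An example is $z[r]$ with label $f(r)$, for uniform $r$.
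- A membership query on a constant trace $z[r]$ is answered by $f(r)$.
- Any other membership query is answered according to $Q$. This takes polynomial time, by trying all terms.

It then draws a fresh $r$, and accepts if the hypothesis has value $f(r)$ on $z[r]$.

Suppose that the oracle is pseudorandom. Fix its key and all random choices of the simulation, which makes no use of $H$. By Theorem 7, for all but a fraction $n^C2^{-k^2\ell/4}=o(1)$ of the checksums $H$, the simulated run is a true run on the target $T(f,H)$. So the distinguisher accepts with probability at least $(7/8)^2-o(1)$.

Suppose that the oracle is random. The fresh $r$ was used before with probability at most $n^C2^{-k^2\ell}=o(1)$. Otherwise $f(r)$ is independent of the hypothesis. So the distinguisher accepts with probability at most $1/2+o(1)$. This contradicts (PRF). □

Both theorems carry over to every concurrence relation containing ours as an induced subgraph, since traces with other letters can simply be left out of the targets. Our proof does not cover fewer than six tapes, and it would be interesting to know the least number for which Theorem 9 holds. By [BV96], one tape is not enough.
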